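# Nikaido-Isoda Descent for Nonmonotone General-Sum Games: Dimension-Free Convergence and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth game with a uniformly invertible Jacobian has exactly one stationary Nash point. In potential games and two-player zero-sum games, gradient evaluations locate this point at a linear rate governed by the condition number alone. We prove that this fails for general-sum games. There are two-player games with strongly convex players and bounded condition number on which halving the residual takes unboundedly many queries, even with randomization and derivatives of every order. We also prove that the dimension-free rate returns whenever invertibility is certified either (i) player by player, or (ii) by a convex condition on the Jacobian. In both cases the rate is attained by a Hessian-free descent on a Nikaido-Isoda function. The analysis requires neither monotonicity nor third derivatives, and it tolerates gradient noise.

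## 1. Introduction

We study the unconstrained game with $N$ players,

$$
\text{find } x^\star \text{ such that } x_i^\star\in\arg\min_{x_i\in\mathbb R^{n_i}} f_i(x_i,x^\star_{-i}),\qquad i=1,\dots,N, \tag{1}
$$

where $x=(x_1,\dots,x_N)\in\mathbb R^n$. Write $F=(\nabla_1f_1,\dots,\nabla_Nf_N)$ and $J=DF$. The zeros of $F$ are the *stationary Nash points* (SNPs). They solve (1) when each $f_i$ is convex in $x_i$. We call the game *nondegenerate* if

$$
\sigma_{\min}(J(x))\ge\mu>0\qquad\text{for all }x. \tag{2}
$$

A nondegenerate game has exactly one SNP, although it may be far from monotone.

Raghunathan, Cherian and Jha (2019) proposed to solve nonmonotone games by descending the Gradient-based Nikaido-Isoda (GNI) function. This function adds up what the players would gain from one gradient step each. They obtained linear convergence for quadratic games. For other games, their linear rate assumes that the merit function has a Lipschitz gradient and satisfies a Polyak-Łojasiewicz (PL) inequality. The first assumption involves third derivatives of the costs. Their Hessian-free variant also assumes that a secant approximation has small relative error.

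Their work leaves open whether Lipschitz gradients and nondegeneracy are enough by themselves. We show that they are not, for any algorithm, and we give two broad conditions that restore the guarantee.

- **Player-wise conditions suffice.** Suppose (2) survives when each player's cost is translated in that player's own variable. Then a regularized Nikaido-Isoda function is smooth and satisfies a PL inequality (§3). A single-loop method reaches accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ iterations, where $\kappa$ is a condition number. It also accepts stochastic gradients (§4).
- **Convex conditions suffice.** If (2) holds on the convex hull of the Jacobians, a randomized modification converges at a dimension-free linear rate (§5).
- **Nondegeneracy alone does not suffice.** For two players and $\kappa=O(1)$, halving the residual takes $\Omega(n)$ deterministic queries and $\Omega(\log n)$ randomized queries. This holds even if each query returns all derivatives of both costs (§6).

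We do not determine the optimal power of $\kappa$ in the upper bounds. Nor do we claim that the dimension dependence in the lower bounds is tight.

## 2. Related Work

The function of Nikaido and Isoda (1955) has long served as a merit function for (1). Its regularized form and the formula for its gradient appear in von Heusinger and Kanzow (2009), who exclude spurious stationary points by a condition of monotonicity type. We use the same regularization under a nonsingularity condition.

Abernethy et al. (2019) proved linear convergence of descent on $\|F\|^2$ for "sufficiently bilinear" zero-sum games. Their rate depends on a Lipschitz constant of $J$. Loizou et al. (2020) studied stochastic versions of that method. Alacaoglu et al. (2024) treat operators whose nonmonotonicity is small relative to their Lipschitz constant. Chao and Etesami (2026) study general-sum games under a player-wise PL condition.

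The closest work is that of Su, Zhang and Zhao (2026a,b). They find the critical point of a single function with uniformly nonsingular Hessian at a dimension-free linear rate, without a modulus of continuity for the Hessian. This covers potential and two-player zero-sum games. For $N=1$, our Theorem 3 recovers a guarantee of their type, and we claim no novelty for that case. Our results show that their guarantee does not extend to all general-sum games, and that it does extend to the two classes above.

Exponential query lower bounds are known for fixed points (Hirsch et al., 1989) and constrained min-max problems (Bernasconi et al., 2026). They carry no promise such as (2). Our lower bound borrows zero-chains and random rotations from Carmon et al. (2020), and the use of cones to hide directions from Kornowski and Shamir (2022). It also uses corrugations, an idea from Nash (1954) and Gromov (1986).

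## 3. Nikaido-Isoda Function with Offsets

Let $E_i$ be the orthogonal projection of $\mathbb R^n$ onto the coordinates of player $i$. Define

$$
\Phi(x,v)=\sum_{i=1}^N\big[f_i(x)-f_i(x-E_iv)\big]. \tag{3}
$$

The GNI function with step size $\eta$ is $\Phi(x,\eta F(x))$. We keep the deviation $v$ as a separate variable. The partial gradients are

$$
\nabla_x\Phi=\sum_i\big[\nabla f_i(x)-\nabla f_i(x-E_iv)\big],\qquad 
\nabla_v\Phi=F_v(x):=\sum_iE_i\nabla f_i(x-E_iv).
$$

Together they cost $2N$ gradient evaluations. The map $F_v$ is the gradient map of the *offset game*, whose costs are $f_i(x-E_iv)$. Its Jacobian is $J(x,v)=\sum_iE_i\nabla^2f_i(x-E_iv)$.

The first assumption below is that of Raghunathan et al. (2019), and it is in force throughout.

**Assumption 1.** Each $f_i$ is $C^2$, and $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 2.** Every offset game is nondegenerate: $\sigma_{\min}(J(x,v))\ge\mu$ for all $x,v$.

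Set $L=4NL_f$ and $\kappa=L/\mu$. We use the following form of Hadamard's theorem (Ortega and Rheinboldt, 1970, 5.3.10). If $G:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $\sigma_{\min}(DG)\ge\mu$ everywhere, then $G$ is a diffeomorphism onto $\mathbb R^n$. Its inverse has derivative of norm at most $1/\mu$, so $\|G(x)-G(y)\|\ge\mu\|x-y\|$.

**Lemma 1.** *Under Assumption 2, the function $\Phi$ has the following properties.*

- *(P1) $\nabla\Phi$ is $L$-Lipschitz.*
- *(P2) $\Phi(x,0)=0$ and $\nabla_v\Phi(x,0)=F(x)$.*
- *(P3) $\|\nabla_x\Phi(x,v)\|\ge\mu\|v\|$.*

*Proof.* Each of the $2N$ terms in (3) is a cost composed with a linear map of norm at most $\sqrt2$. This gives (P1), and (P2) is immediate.

For (P3), fix $x$. The map $v\mapsto\nabla_x\Phi(x,v)$ vanishes at $v=0$. Its Jacobian is $\sum_i\nabla^2f_i(x-E_iv)E_i=J(x,v)^T$. Hadamard's theorem, applied in the variable $v$, gives the claim. ∎

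Property (P3) holds for deviations of any size. The gradient differences in $\nabla_x\Phi$ therefore never have to approximate a Hessian-vector product. The exchange of $x$ and $v$ in the proof is familiar from the twist condition of symplectic dynamics.

The merit function is

$$
W(x)=\max_v\ \big\{\Phi(x,v)-L\|v\|^2\big\}.
$$

**Theorem 1.** *Let $\Phi$ be any function satisfying (P1)–(P3). The maximizer $v^*(x)$ is unique and 1-Lipschitz, and $\nabla W(x)=\nabla_x\Phi(x,v^*(x))$ is $2L$-Lipschitz. Moreover,*

$$
\frac{\|F\|^2}{6L}\le W\le\frac{\|F\|^2}{2L},\qquad 
\frac L2\|v^*\|^2\le W,\qquad 
\|\nabla W\|^2\ge\frac{2\mu^2}{3L}\,W. \tag{4}
$$

*Proof.* As a function of $v$, the maximand is $L$-strongly concave and has a $3L$-Lipschitz gradient. At $v=0$ its value is $0$ and its gradient is $F(x)$. This gives the first two bounds in (4), and also

$$
\tfrac L2\|v^*\|^2\le W\le\tfrac{3L}2\|v^*\|^2.
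$$

The maximizer satisfies $v^*=\nabla_v\Phi(x,v^*)/2L$. Comparing two points gives $\|\Delta v^*\|\le\frac12(\|\Delta x\|+\|\Delta v^*\|)$, so $v^*$ is 1-Lipschitz. Danskin's theorem gives the formula for $\nabla W$, and (P1) gives its Lipschitz constant. Finally, (P3) yields $\|\nabla W\|^2\ge\mu^2\|v^*\|^2\ge2\mu^2W/3L$. ∎

### 3.1. Player-wise Stability Is Enough

For classes of games defined by separate conditions on each cost, Assumption 2 is equivalent to stability of the solution.

**Theorem 2.** *Let $\mathcal F_1,\dots,\mathcal F_N$ be families of costs, each closed under translation and under addition of linear functions. The following are equivalent.*

*(a) Every game in $\mathcal F_1\times\dots\times\mathcal F_N$ has exactly one SNP $x^\star$, and $\mu\|x-x^\star\|\le\|F(x)\|$ for all $x$.*

*(b) Every game in $\mathcal F_1\times\dots\times\mathcal F_N$ satisfies Assumption 2.*

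*Proof.* Hadamard's theorem shows that (b) implies (a).

Assume (a), and fix a game in the class and points $v,y$. The game with costs $f_i(x-E_iv)-x^TE_iF_v(y)$ belongs to the class, and $y$ is an SNP of it. Hence $\|F_v(x)-F_v(y)\|\ge\mu\|x-y\|$ for all $x$. Letting $x\to y$ gives $\sigma_{\min}(J(y,v))\ge\mu$. ∎

### 3.2. Nonmonotone Examples

**Strong interaction.** Let $N=2$ and $n_1=n_2$. Suppose that the singular values of $\nabla^2_{12}f_1$ and $\nabla^2_{21}f_2$ are at least $\gamma$, and that $\|\nabla^2_{ii}f_i\|\le\ell<\gamma$. Then Assumption 2 holds with $\mu=\gamma-\ell$. The two costs may be unrelated and nonconvex.

**Network games.** If $f_i=\phi_i(x_i)+x_i^TB_ix_{-i}$, then $J(x,v)=J(x-v)$. Assumption 2 then reduces to (2). It also reduces to (2) when all costs but one are quadratic.

**Cross-gradients are needed.** Let $f_1=x_1^T(Qx_2-b)$ and $f_2=x_1^Tx_2$, where $Q$ is an orthogonal $m\times m$ matrix. Assumption 2 holds with $\mu=1$. Against a deterministic method that sees only $F$, an adversary can build $Q$ so that $Qx_2\perp b$ at the first $m-1$ queried points. The residual at these points is at least $\|b\|$. This is the classical stagnation example of Nachtigal et al. (1992). It shows that the derivatives $\nabla_jf_i$ with $j\ne i$, which GNI descent uses, are essential to the next theorem.

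## 4. Descent Algorithm

There is no need to evaluate $W$. Starting from any $x^0$ and from $v^0=0$, iterate

$$
x^{k+1}=x^k-\frac{\nabla_x\Phi(x^k,v^k)+e_x^k}{10L},\qquad 
v^{k+1}=\frac{\nabla_v\Phi(x^k,v^k)+e_v^k}{2L}. \tag{5}
$$

Here $e^k=(e_x^k,e_v^k)$ is the evaluation error, if any. We track

$$
\mathcal E_k=W(x^k)+\tfrac L2\|v^k-v^*(x^k)\|^2.
$$

Potentials of this kind are standard for descent-ascent methods (Yang et al., 2020).

**Theorem 3.** *If $\Phi$ satisfies (P1)–(P3), then*

$$
\mathcal E_{k+1}\le\Big(1-\frac1{50\kappa^2}\Big)\mathcal E_k+\frac{\|e^k\|^2}{L}. \tag{6}
$$

*In particular, under Assumption 2 and with exact gradients,*

$$
\mu^2\|x^k-x^\star\|^2\le\|F(x^k)\|^2\le6\Big(1-\frac1{50\kappa^2}\Big)^k\|F(x^0)\|^2.
$$

*Proof.* Rescale so that $L=1$. Then (P1)–(P3) imply $\mu\le1$. Put

$$
g=\|\nabla W(x^k)\|,\qquad d=\|v^k-v^*(x^k)\|,\qquad e=\|e^k\|.
$$

The step in $x$ is $-\frac1{10}(\nabla W(x^k)+r)$ with $\|r\|\le d+e$. Since $\nabla W$ is 2-Lipschitz,

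$$
W(x^{k+1})\le W(x^k)-\tfrac1{20}g^2+\tfrac1{20}\|r\|^2\le W(x^k)-0.05g^2+0.1d^2+0.1e^2.
$$

The fixed-point equation for $v^*$ gives $\|v^{k+1}-v^*(x^k)\|\le(d+e)/2$. Since $v^*$ is 1-Lipschitz,

$$
\|v^{k+1}-v^*(x^{k+1})\|^2\le(0.6d+0.6e+0.1g)^2\le0.72d^2+1.44e^2+0.04g^2.
$$

Adding half of this inequality to the previous one gives

$$
\mathcal E_{k+1}\le\mathcal E_k-0.03g^2-0.04d^2+0.82e^2.
$$

By (4), $0.03g^2\ge\mu^2W(x^k)/50$, and (6) follows. The bounds (4) also give $\mathcal E_0\le\|F(x^0)\|^2/L$ and $\|F(x^k)\|^2\le6L\mathcal E_k$. The distance bound follows from Hadamard's theorem. ∎

### 4.1. Stochastic Gradients

Raghunathan et al. (2019) left the stochastic setting for future work. Inequality (6) covers it with no Hessian samples and no smoothness of the sampled costs.

**Corollary 1.** *Let Assumption 2 hold. Replace each gradient in (5) by the mean of $B$ fresh, independent, unbiased estimates of variance at most $\sigma^2$. Then*

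$$
\mathbb E\|F(x^k)\|^2\le6\Big(1-\frac1{50\kappa^2}\Big)^k\|F(x^0)\|^2+\frac{900N\kappa^2\sigma^2}{B}.
$$

*Proof.* Independence gives $\mathbb E\|e^k\|^2\le3N\sigma^2/B$. Take expectations in (6) and sum the geometric series. ∎

## 5. Modified Descent Algorithm

Some classical conditions, including strong monotonicity, constrain the players jointly and need not survive offsets. The following hypothesis, modeled on that of Clarke (1976), covers every convex condition on the Jacobian that implies (2).

**Assumption 3.** Every matrix in the convex hull of $\{J(x):x\in\mathbb R^n\}$ has smallest singular value at least $\mu$.

For example, Assumption 3 holds if $PF$ is $\mu$-strongly monotone for some matrix $P$ with $\|P\|\le1$. The algorithm need not know $P$. Taking $P$ diagonal gives the strong form of the condition of Rosen (1965), with unknown weights.

We now let the opponents deviate partially as well. For $t\in[0,1]^N$, put $T=\sum_jt_jE_j$ and $T_i=T-t_iE_i$. Define

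$$
\Phi_t(x,v)=\sum_i\big[f_i(x-T_iv)-f_i(x-T_iv-E_iv)\big].
$$

The modified algorithm is (5) with $\nabla\Phi$ replaced by the mean of $\nabla\Phi_t$ over $B=\lceil400\kappa^2\rceil$ fresh uniform samples of $t$. Zhang et al. (2020) use a related sampling along segments in nonsmooth optimization.

**Theorem 4.** *Under Assumption 3, the modified algorithm satisfies*

$$
\mathbb E\|F(x^k)\|^2\le6\Big(1-\frac1{100\kappa^2}\Big)^k\|F(x^0)\|^2.
$$

*Proof.* Each $\Phi_t$ satisfies (P1) and (P2), as in Lemma 1. So does $\bar\Phi=\mathbb E_t\Phi_t$. The $i$-th bracket in $\Phi_t$ equals $\int_0^1v_i^T\nabla_if_i(x-Tv)\,dt_i$. Hence

$$
\bar\Phi(x,v)=\mathbb E_t\,v^TF(x-Tv),\qquad 
\nabla_x\bar\Phi(x,v)=\big(\mathbb E_tJ(x-Tv)\big)^Tv.
$$

Assumption 3 now gives (P3), so Theorem 3 applies to $\bar\Phi$.

By (P1) and (P2), $\|\nabla\Phi_t(x,v)-(0,F(x))\|\le L\|v\|$. The sampling error therefore has conditional second moment at most $L^2\|v^k\|^2/B$. By (4), $\|v^k\|^2\le4\mathcal E_k/L$. The last term of (6) thus has conditional mean at most $4\mathcal E_k/B\le\mathcal E_k/(100\kappa^2)$. The claim follows as in Theorem 3. ∎

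## 6. Lower Bound for Nondegenerate Games

We now show that Assumptions 2 and 3 cannot be weakened to (2). In this section, a *query* returns the values and all derivatives of both costs at an arbitrary point.

**Theorem 5.** *There are absolute constants $L_f,\mu>0$ with the following property. Let $\mathcal G_n$ be the class of two-player games on $\mathbb R^n$ that satisfy Assumption 1 and (2), and in which each $f_i$ is $C^\infty$ and 1-strongly convex in $x_i$. Consider algorithms that make fewer than $K$ queries and output a point $\hat x$.*

*(i) For $n=16K+4$, every deterministic algorithm has $\|F(\hat x)\|>\frac12\|F(0)\|$ on some game in $\mathcal G_n$.*

*(ii) For some $n=2^{O(K)}$, there is a distribution on $\mathcal G_n$ under which every randomized algorithm has $\|F(\hat x)\|>\frac12\|F(0)\|$ with probability at least $3/4$.*

The proof starts from a well-conditioned map $G$ that reveals one hidden direction per query. The difficulty is to turn $G$ into a game satisfying Assumption 1, since the obvious cost $\theta^TG(w)$ has an unbounded Hessian. We replace each multiplier $\theta_j$ by a unit-speed plane curve that stays in a small disc. The two players then receive the real and imaginary parts of the resulting complex function.

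Throughout, $C$ denotes absolute constants, and $\mathbb C^m$ is identified with $\mathbb R^{2m}$.

### 6.1. Unit-Speed Curves at Every Scale

**Lemma 2.** *There are a constant $c>0$ and a smooth function $\varphi:\mathbb R\times(0,\infty)\to\mathbb R$ such that $\Gamma(\theta,t)=\int_0^\theta e^{\mathrm i\varphi(u,t)}du$ satisfies*

$$
\Gamma(\theta,t)=\theta\quad(|\theta|\le ct),\qquad 
|\partial_\theta^a\partial_t^b\Gamma|\le Ct^{1-a-b}\quad(0\le a+b\le2).
$$

*Proof.* Take a smooth, odd, 1-periodic function $p_0$ that vanishes near $0$ and has $|p_0|=1$ on more than half of a period. The integral $\int_0^1e^{\mathrm iAp_0}$ is real. It equals $1$ at $A=0$ and is negative at $A=\pi$. Hence some multiple $p=Ap_0$ has $\int_0^1e^{\mathrm ip}=0$.

Let $\chi$ be smooth, compactly supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. With $\tau=2\log_2t$, define

$$
\varphi(\theta,t)=\sum_{j\in\mathbb Z}\chi(\tau-j)\,p(2^{-j/2}\theta).
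$$

In every nonzero term, $2^{j/2}$ is within a factor $\sqrt2$ of $t$. Thus $\varphi=0$ for $|\theta|\le ct$, which proves the first claim.

Since $\Gamma(\sqrt2\theta,\sqrt2t)=\sqrt2\,\Gamma(\theta,t)$, it suffices to bound the derivatives for $\tau\in[0,1]$. On this range, $e^{\mathrm i\varphi}=h_\tau(\theta,\theta/\sqrt2)$, where

$$
h_\tau(y,y')=e^{\mathrm i\chi(\tau)p(y)}\,e^{\mathrm i\chi(\tau-1)p(y')}.
$$

One of the two cutoffs equals $1$, so $h_\tau$ has mean zero on the torus. Its Fourier coefficients $\hat h_{kl}(\tau)$ and their $\tau$-derivatives decay faster than any power of $|k|+|l|$. For $(k,l)\ne0$, the frequency $\omega_{kl}=k+l/\sqrt2$ satisfies $|\omega_{kl}|\ge1/(2|k|+2|l|)$, because $|2k^2-l^2|\ge1$. Therefore

$$
\Gamma=\sum_{(k,l)\ne0}\hat h_{kl}(\tau)\,\frac{e^{2\pi\mathrm i\omega_{kl}\theta}-1}{2\pi\mathrm i\omega_{kl}},
$$

and this series and its derivatives are bounded uniformly in $\theta$. ∎

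### 6.2. A Well-Conditioned Chain

**Lemma 3.** *For each $K\ge1$ there is a smooth map $G=(G_0,\dots,G_K)$ of $\mathbb C^{K+1}$ to itself with the following properties.*

*(a) $\|DG\|\le C$ and $\|(DG)^{-1}\|\le C$.*

*(b) Near any point, all but at most two components of $G$ are linear. The exceptional components depend locally on only one group of coordinates. For some $k\le K$, at the given point, this group has norm at most $3\cdot4^k$, and the exceptional components satisfy $|G_j|\le2\cdot4^k$ and $\|D^2G_j\|\le C4^{-k}$.*

*(c) Let $1\le\ell\le K$. On the set where $|w_j|^2\le1/(2K)$ for all $j\ge\ell$, we have $|G_0|\le2\cdot4^K$ and $G_j(w)=w_j$ for $j>\ell$. On this set, $G_0,\dots,G_\ell$ depend only on $w_0,\dots,w_\ell$.*

*Moreover, $G$ is the identity near the origin.*

*Proof.* Fix a smooth function $\psi_1$ with $0\le\psi_1'\le1$, $\psi_1=0$ on $(-\infty,\frac12]$, and $\psi_1'=1$ on $[1,\infty)$. Put $\psi(u)=\psi_1(Ku)/K$. For $1\le k\le K$, define

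$$
q_k=|w_0|^2+|w_k|^2+\sum_{j>k}\psi(|w_j|^2),\qquad 
r_k^2=|w_0|^2+\sum_{j\ge k}|w_j|^2.
$$

Then $r_k^2-1\le q_k\le r_k^2$ and $\|\nabla q_k\|\le2r_k$. Since $u\psi''(u)$ is bounded by an absolute constant, $\|\nabla^2q_k\|\le C$.

Fix a smooth function $\alpha$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[4,\infty)$. Let $\rho_k$ apply to the pair $(w_0,w_k)$ the real rotation matrix of angle $\alpha(q_k/16^k)$, leaving the other coordinates fixed. Set

$$
G=\rho_K\circ\dots\circ\rho_1.
$$

Each $\rho_k$ is the identity near the origin. It preserves $q_k$ and $r_k$, so its inverse is the rotation by the opposite angle. Where $q_k\le4\cdot16^k$, the rotated pair has norm at most $2\cdot4^k$, and $r_k\le3\cdot4^k$. There the angle has first derivative at most $C4^{-k}$ and second derivative at most $C16^{-k}$. Consequently,

$$
\|D\rho_k^{\pm1}\|\le C,\qquad \|D^2\rho_k\|\le C4^{-k}.
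$$

Follow a point through the composition. Let $k$ be the first index for which the input of $\rho_k$ satisfies $q_k\le4\cdot16^k$. All earlier factors are locally quarter turns, and hence signed permutations. After $\rho_k$ acts, every $j>k$ satisfies

$$
q_j\le r_k^2\le4\cdot16^k+1<16^j.
$$

All later factors are therefore locally the identity. So $G$ is locally $\rho_k$ composed with a signed permutation. If no such $k$ exists, $G$ is locally a signed permutation. This proves (a) and (b).

In (c), the coordinates $j>\ell$ neither affect nor are moved by $\rho_1,\dots,\rho_\ell$. If the index $k$ above exists and is at most $\ell$, the later factors act trivially and $|G_0|\le2\cdot4^k$. Otherwise, coordinate $0$ holds $\pm w_\ell$ after $\rho_\ell$ acts. Then $q_j\le1$ for all $j>\ell$, so the later factors again act trivially, and $|G_0|\le1$. ∎

### 6.3. A Complex Potential

Let $U$ be a real $m\times(K+1)$ matrix with orthonormal columns $u_0,\dots,u_K$. For $\theta\in\mathbb R^m$ and $w\in\mathbb C^m$, write $\theta_j=u_j^T\theta$ and $w_j=u_j^Tw$. For a scale $\lambda\ge1$, put

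$$
z=\lambda\,G(U^Tw/\lambda),\qquad t_j=\sqrt{\lambda^2+|z_j|^2},
$$

$$
\xi(\theta,w,\lambda)=\theta^Tw+\sum_{j=0}^K\big[\Gamma(\theta_j,t_j)\,z_j-\theta_jw_j\big]. \tag{7}
$$

To defeat queries of large norm, we let the scale grow with the point. Define

$$
\Xi(\theta,w)=\xi\big(\theta,w,\lambda(\theta,w)\big),\qquad 
\lambda(\theta,w)=\sqrt{1+\delta^2(\|\theta\|^2+\|w\|^2)},
$$

where $\delta=c_016^{-K}$. With $\vartheta=\min\{c,(2K)^{-1/2}\}$, define the open sets

$$
\Omega_\ell=\big\{(\theta,w):\ |\theta_j|^2+|w_j|^2<\vartheta^2\lambda(\theta,w)^2\ \text{ for all }j\ge\ell\big\},\qquad 1\le\ell\le K.
$$

**Lemma 4.** *For every sufficiently small absolute constant $c_0>0$, the following hold with $C$ independent of $c_0$.*

*(a) $\nabla\Xi(0)=0$ and $\|\nabla^2\Xi\|\le C$.*

*(b) The real Jacobian of $w\mapsto\nabla_\theta\Xi\in\mathbb C^m$ has an inverse of norm at most $C$.*

*(c) On $\Omega_\ell$, the function $\Xi$ is unchanged when $u_{\ell+1},\dots,u_K$ are replaced by zero.*

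*(d) On $\Omega_K$, $|u_0^T\nabla_\theta\Xi|\le3\cdot4^K\lambda$.*

*Proof.* Let $H(\theta_j,z_j,\lambda)=\Gamma(\theta_j,t_j)z_j$. Lemma 2 and the inequality $|z_j|\le t_j$ give

$$
\|\nabla^2H\|\le C,\qquad \|\nabla_{z_j}H\|\le Ct_j,\qquad |\partial_\lambda H|\le C\lambda. \tag{8}
$$

*Fixed scale.* The Hessian of $\sum_jH$ in $(\theta,z)$ is block diagonal, so its norm is at most $C$, independently of $K$. By Lemma 3(a), the same bound holds after composing with the first derivative of $z$.

The remaining chain-rule term is $\sum_j\nabla_{z_j}H\cdot D_w^2z_j$. By Lemma 3(b), it has at most two nonzero summands. For these, $t_j\le C4^k\lambda$ and $\|D_w^2z_j\|\le C4^{-k}/\lambda$. Thus the Hessian of $\xi$ in $(\theta,w)$ has norm at most $C$.

Next,

$$
\nabla_\theta\xi=(I-UU^T)w+\sum_je^{\mathrm i\varphi(\theta_j,t_j)}z_j\,u_j. \tag{9}
$$

The map $z_j\mapsto e^{\mathrm i\varphi(\theta_j,t_j)}z_j$ preserves $|z_j|$, so its inverse is obtained by changing the sign of $\varphi$. Since $|\partial_t\varphi|=|\partial_\theta\partial_t\Gamma|\le C/t$, both maps have derivative at most $C$. Together with Lemma 3(a), this proves (b) for $\xi$ at fixed $\lambda$.

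*Varying scale.* The locally linear components of $z$ do not depend on $\lambda$. For the exceptional components, Lemma 3(a,b) gives

$$
|\partial_\lambda z_j|\le C4^k,\qquad 
\|D_w\partial_\lambda z_j\|\le C/\lambda,\qquad 
|\partial_\lambda^2z_j|\le C4^k/\lambda.
$$

By (8), it follows that $|\partial_\lambda\xi|\le C16^K\lambda$, and that the gradient of $\partial_\lambda\xi$ in $(\theta,w,\lambda)$ has norm at most $C16^K$.

We also have $\|\nabla\lambda\|\le\delta$ and $\|\nabla^2\lambda\|\le\delta^2/\lambda$. Substituting $\lambda(\theta,w)$ therefore changes the Hessian by at most $Cc_0$, and the gradient by at most $Cc_0\lambda$. For small $c_0$, this proves (b) and the Hessian bound in (a). Near the origin $\Xi=\theta^Tw$, which completes (a).

*Hidden directions.* On $\Omega_\ell$, Lemmas 2 and 3(c) give $\Gamma(\theta_j,t_j)=\theta_j$ and $z_j=w_j$ for $j>\ell$. The corresponding summands of (7) vanish. The other summands involve only $u_0,\dots,u_\ell$, which proves (c). Finally, (d) follows from (9), Lemma 3(c), and the bound on the change in the gradient. ∎

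### 6.4. Proof of Theorem 5

**The game.** Player $i\in\{1,2\}$ controls $x_i=(s_i,a_i)\in\mathbb R^m\times\mathbb R^m$, so that $n=4m$. Put $\theta=s_1+s_2$, $w=a_1+\mathrm ia_2$ and $\beta=4^{K+3}$. The costs are

$$
f_1=\operatorname{Re}\Xi+\tfrac A2\|x_1\|^2+M\,a_1^Ts_2-\beta\,u_0^Ts_1,
$$

$$
f_2=\operatorname{Im}\Xi+\tfrac A2\|x_2\|^2+M\,a_2^Ts_1.
$$

By Lemma 4(a), an absolute constant $A$ makes both players 1-strongly convex. The absolute constant $M$ is chosen below, and Assumption 1 then holds with an absolute $L_f$.

Write $s=(s_1,s_2)$ and $a=(a_1,a_2)$, and split $F$ accordingly:

$$
F^s=\nabla_\theta\Xi+As-\beta(u_0,0),\qquad F^a=M(s_2,s_1)+R(x).
$$

Here $R(0)=0$, and $R$ is $C_1$-Lipschitz with $C_1$ independent of $M$. In particular, $\|F(0)\|=\beta$.

**Nondegeneracy.** Suppose $J(x)(\dot s,\dot a)=r$. Lemma 4(a,b) and the formulas for $F$ give

$$
\|\dot a\|\le C_2(\|r\|+\|\dot s\|),\qquad 
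M\|\dot s\|\le\|r\|+C_1(\|\dot s\|+\|\dot a\|),
$$

with $C_2$ independent of $M$. For large $M$, these imply $\|\dot s\|\le\|r\|$. Hence (2) holds with $\mu=1/(1+2C_2)$, which depends on neither $M$ nor $c_0$.

**The residual is large on $\Omega_K$.** Regard each $\Omega_\ell$ as a set of profiles $x$. Suppose that $x\in\Omega_K$ and $\|F(x)\|\le\beta/2$. Hadamard's theorem gives $\|x\|\le2\beta/\mu$. Since $\delta\beta\le16c_0$, we have $\lambda\le2$ when $c_0$ is small.

The formula for $F^a$ gives $M\|s\|\le\beta(\frac12+2C_1/\mu)$. Thus $A\|s\|\le\beta/8$ when $M$ is large. By Lemma 4(d), $|u_0^T\nabla_\theta\Xi|\le6\cdot4^K\le\beta/8$. The component of $F^s$ along $(u_0,0)$ therefore has magnitude at least $3\beta/4$, a contradiction. We conclude that

$$
\|F(x)\|>\tfrac12\|F(0)\|\qquad\text{for all }x\in\Omega_K. \tag{10}
$$

**One direction per query.** We may assume that the algorithm produces points $x^1,\dots,x^K$, the last being its output. Fix $u_0$. Run the algorithm against a simulated oracle, which answers the $\ell$-th query using the costs with $u_{\ell+1},\dots,u_K$ replaced by zero. In this run, $x^\ell$ depends only on $u_0,\dots,u_{\ell-1}$ and the algorithm's random choices.

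Suppose that $x^\ell\in\Omega_\ell$ for every $\ell$. These sets are open, so Lemma 4(c) shows that every simulated answer is the true answer. The simulated and true runs then coincide, and (10) applies to the output.

For (i), take $m=4K+1$. Once $x^\ell$ is known, choose $u_\ell$ orthogonal to $u_0,\dots,u_{\ell-1}$ and to the vectors $\theta,a_1,a_2$ of each of $x^1,\dots,x^\ell$. These are at most $4K$ linear conditions, so such a unit vector exists. Then $x^\ell\in\Omega_\ell$ for all $\ell$.

For (ii), let $u_1,\dots,u_K$ be a uniformly random orthonormal frame in $u_0^\perp$. Condition on the algorithm's random choices and on $u_0,\dots,u_{\ell-1}$. Each $u_j$ with $j\ge\ell$ is then uniform on the unit sphere of a subspace of dimension at least $m-K$. At the point $x^\ell$,

$$
\mathbb E\big[|\theta_j|^2+|w_j|^2\big]\le\frac{\|\theta\|^2+\|w\|^2}{m-K}\le\frac{\lambda^2}{\delta^2(m-K)}.
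$$

By Markov's inequality and a union bound over the pairs $(\ell,j)$, the probability that some $x^\ell$ lies outside $\Omega_\ell$ is at most

$$
\frac{K^2}{\vartheta^2\delta^2(m-K)}.
$$

This is at most $1/4$ for some $m=2^{O(K)}$. ∎

The construction also shows where Assumption 2 fails. Without offsets, the two players see the real and imaginary parts of the same rotated number $e^{\mathrm i\varphi}z_j$, and these determine $z_j$. Offsets give the players different phases. When the phases differ by $\pi/2$, both players see the same real component, up to sign.

## 7. Conclusions

Nikaido-Isoda descent solves smooth general-sum games at a dimension-free linear rate when nondegeneracy is certified player by player or by a convex condition. Without such a certificate, no algorithm has a dimension-free guarantee, even for two strongly convex players. This separates general-sum games from potential and two-player zero-sum games.

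Two quantitative questions remain open. One is whether the factor $\kappa^2$ in Theorem 3 can be reduced to the factor $\kappa$ available for quadratic games. The other is the true dependence on dimension in Theorem 5.
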